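# The Value of Feedback in Min-Max Interference Relay Beamforming over Rayleigh Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cell uses $N$ amplify-and-forward relays to serve $M$ source-destination pairs on orthogonal subchannels, under per-relay power limits and a common SNR target. Each subchannel interferes with one receiver in a neighboring cell. That receiver estimates its interference channels with error variance $\varepsilon\le 1/2$ and returns $B$ bits. We ask how small the maximum interference can be when the feedback code is optimized together with the beamformer. We assume i.i.d. Rayleigh fading and known in-cell channels, and write the interference as $\kappa/(NG)$ with an explicit constant $\kappa$. We prove that the best gain is $G=\log^+(k/r)+O(\log\log 16M)$ in probability, where $r=1+N\varepsilon+M/N$ and $k=B/\log(eN/B)$, with $B$ capped at $N$. The converse holds for every feedback code. For fixed $M$, exact estimates, $\log N\ll B\ll N$, and receivers that also know the in-cell channels, we determine the best gain to within $o(1)$ and find its limiting distribution. With fixed $M$ and exact estimates, $o(N)$ bits attain the perfect-CSI interference to first order, whereas equiprobable scalar quantization needs order $N\log N$ bits.**

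## I. Introduction

Cooperating amplify-and-forward (AF) relays can meet an SNR target while causing little interference to a neighboring cell. To do so they need channel state information (CSI) about the interference links. This information is measured in the other cell, so it is both inexact and costly to deliver. We study how much of it is needed.

Ramezani-Kebrya *et al.* [1] formulated the min-max interference problem under per-relay power and SNR constraints and solved it for perfect CSI. The solution is extended to several neighboring cells in [2]. The simulations in [1] show that the interference keeps falling as relays are added. They also show that the losses from quantized feedback and from estimation error, tested separately, both grow with the number of relays.

Several related questions have been answered. Coherent relaying gives an array gain proportional to the number of relays [3], and fading on an interference link can be exploited [4]. In [5], relays whose interference gains lie below a threshold are selected, which gives an SNR of order $N$ at a fixed interference level. Scheduling of the least interfering users is analyzed in [6]. The authors of [7] let the protected receiver report only its smallest interference gains for uplink scheduling, which is the closest idea to our feedback scheme. Quantized feedback for interference control is studied for fixed array sizes in [8], [9]. For a large array and a desired link, retaining a fixed fraction of the beamforming gain takes a number of bits proportional to the array size [10]. To our knowledge, the least interference attainable over all feedback codes has not been determined for a large relay array.

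In this paper we determine it for the model of [1] with i.i.d. Rayleigh fading. Interference CSI improves on the array gain by a logarithmic factor. We identify this factor, including its leading constant, jointly in the feedback budget, the estimation error, and the number of subchannels. The impairments interact strongly. For fixed $M$, a budget of $\sqrt N$ bits costs asymptotically 3 dB, and so does an error variance of $N^{-1/2}$. Together they remove the whole logarithmic factor.

The converse uses a union bound over the codebook, as is usual for limited feedback [11]. Before applying it, we cap each relay's contribution and convert the estimation error into a penalty on transmit power. The matching scheme quantizes the reciprocals of the channels in a range of fade depths. It borrows position coding from sparse source coding [12] and unbiased rounding from, e.g., [13]. The stable limit of a sum with index-one tails is classical [14]. What we add is that such a sum describes the best feedback code.

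Section II gives the model and Section III the main results. Section IV treats the quantizer used in [1], and Section V concludes. The longer proofs are in the appendices.

*Notation:* Logarithms are natural unless a base is shown, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$. The conjugate of $x$ is $x^*$, and $\mathbb 1\{\cdot\}$ is an indicator. The symbols $O_P$ and $o_P$ denote orders in probability, and "w.h.p." means with probability tending to one.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. Pair $m\in\{1,\dots,M\}$ communicates on its own subchannel through $N$ single-antenna relays. One receiver in the neighboring cell, called *victim* $m$, uses the same subchannel. The channel from source $m$ to relay $i$ is $h_{m,i}$. The channels from relay $i$ to destination $m$ and victim $m$ are $g_{m,i}$ and $\tilde g_{m,i}$. All of them are i.i.d. $\mathcal{CN}(0,1)$. Put $f_{m,i}=g_{m,i}h_{m,i}$.

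Let $P_0$ be the source power, and let $\sigma_r^2$ and $\sigma_d^2$ be the relay and destination noise variances. With beamweights $w_{m,i}$, the interference at victim $m$ is

$$\mathcal I_m=P_0\Big|\sum_i\tilde g_{m,i}h_{m,i}w_{m,i}\Big|^2+\sigma_r^2\sum_i|\tilde g_{m,i}w_{m,i}|^2. \tag{1}$$

The per-relay power and SNR constraints are

$$\sum_m(P_0|h_{m,i}|^2+\sigma_r^2)|w_{m,i}|^2\le P_r\quad\text{for all } i, \tag{2}$$

$$P_0\Big|\sum_i f_{m,i}w_{m,i}\Big|^2\ge\gamma\Big(\sigma_r^2\sum_i|g_{m,i}w_{m,i}|^2+\sigma_d^2\Big)\quad\text{for all } m. \tag{3}$$

The five positive parameters $P_0,P_r,\sigma_r^2,\sigma_d^2,\gamma$ are fixed throughout.

Victim $m$ observes each $\tilde g_{m,i}$ in independent $\mathcal{CN}(0,\alpha^2)$ noise, with $0\le\alpha\le1$. In terms of the minimum mean-square error estimate $z_{m,i}$,

$$\tilde g_{m,i}=z_{m,i}+\sqrt\varepsilon\,\zeta_{m,i},\qquad \varepsilon=\frac{\alpha^2}{1+\alpha^2}\le\frac12,$$

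where $z_{m,i}\sim\mathcal{CN}(0,1-\varepsilon)$ and $\zeta_{m,i}\sim\mathcal{CN}(0,1)$ are independent.

### B. Problem Formulation

In a *$B$-bit scheme*, $1\le B\le\infty$, each victim sends one of at most $2^B$ messages. Its message may depend on its own estimates and on all in-cell channels $\{h_{m,i},g_{m,i}\}$. The beamweights may be any function of the in-cell channels and all $M$ messages. Randomization independent of the channels is allowed. A scheme is *local* if the victims do not use the in-cell channels.

The *gain* of a scheme is the random variable

$$G=\frac{\kappa}{N\max_m\mathcal I_m},\qquad \kappa=\frac{\gamma\sigma_r^2\sigma_d^2}{P_0},$$

with $G=0$ whenever (2) or (3) fails. We seek the largest gain that can be guaranteed with a given probability. For $B=\infty$ and $\varepsilon=0$, this is the problem of [1].

As a baseline, fix $M$ and take $w_{m,i}=c_mf_{m,i}^*$, which uses no feedback. By the law of large numbers, w.h.p. the constraints hold with $c_m$ of order $1/N$. Then $\mathcal I_m=O_P(1/N)$, so $G$ is bounded away from zero in probability.

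Below, $\delta\in(0,1)$ is a failure probability. The letter $C$ denotes a constant that may change from line to line and depends only on $\delta$ and the five parameters. On a single subchannel we drop the index $m$ and write

$$a_i=|f_i|^2,\qquad X_i=|\tilde g_i|^2,\qquad Z_i=|z_i|^2.$$

We have $\mathbb Ea_i=1$ and $\mathbb Ea_i^2=4$, and all moments of $a_i$ are finite.

## III. Minimum Interference Under Limited Feedback

### A. The Optimal Gain

Let $\bar B=\min\{B,N\}$ and $\ell=\log\log(16M)>1$. Define

$$k=\frac{\bar B}{\log(eN/\bar B)},\qquad r=1+N\varepsilon+\frac MN,\qquad L=\log^+\frac kr.$$

*Theorem 1:* For each $\delta\in(0,1)$ there is a constant $C$ such that the following hold for all $N,M\ge1$, $1\le B\le\infty$, and $0\le\varepsilon\le1/2$.

(a) Every $B$-bit scheme has $G\le L+C\ell$ with probability at least $1-\delta$.

(b) Some local $B$-bit scheme has $G\ge L-C\ell$ with probability at least $1-\delta$.

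*Proof:* Part (a) is proved in Section III-B. The scheme for part (b) is given in Section III-C and analyzed in Appendix B. ■

For fixed $M$, the two bounds differ by a constant. The formula can be read as follows. For $1/N\ll x\ll1$, the relays with $X_i\in[x,ex]$ can contribute about one unit to $G$. The feedback can identify only about $k$ relays, so the usable range ends at $x\approx k/N$. Scarcity of deep fades, estimation error, and the power limit make it begin at $x\approx r/N$.

### B. A Converse for All Feedback Codes

Fix $t>0$ and $\lambda\ge0$. On each subchannel put

$$v_i=\frac{Nt\sigma_r|w_i|}{\sqrt\kappa},\qquad \Psi_\lambda=\sum_i\big[2\sqrt{a_i}\,v_i-(X_i+\lambda)v_i^2\big].$$

If $G\ge t$, then (3) gives $\sum_i\sqrt{a_i}v_i\ge Nt$ and (1) gives $\sum_iX_iv_i^2\le Nt$. Hence

$$G\ge t\quad\Longrightarrow\quad\Psi_0\ge Nt\ \text{ on every subchannel}. \tag{4}$$

Each term of $\Psi_0$ is at most $a_i/X_i$. In particular,

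$$G\le\frac1N\sum_i\frac{a_i}{X_i}. \tag{5}$$

The next lemma limits what a codebook can collect once each term is capped.

*Lemma 1:* Fix $a_1,\dots,a_N\ge0$, numbers $\beta,T,x>0$, and a set $\mathcal C\subset[0,\infty)^N$ of at most $2^B$ vectors. Let the $Z_i$ be i.i.d. exponential with mean $\mu\in[1/2,1]$. With probability at least $1-e^{-x}$, every $\mathbf u\in\mathcal C$ satisfies

$$\sum_i\min\{T,\,2\sqrt{a_i}u_i-Z_iu_i^2\}\le\frac{B\log2+x}{\beta}+\sum_iR(a_i), \tag{6}$$

where

$$R(a)=\frac{a(1+72\beta a)}{\mu}+\frac1\beta\log^+\big(32\beta a\,e^{\beta T}\big).$$

*Proof:* Let $\psi=\min\{T,2\sqrt a u-Zu^2\}$. By the Chernoff and union bounds, it suffices to show that $\log\mathbb Ee^{\beta\psi}\le\beta R(a)$ for all $u\ge0$.

First let $2\beta\sqrt a u\le1$, and put $y=\mu\beta u^2$. Dropping the cap gives

$$\log\mathbb Ee^{\beta\psi}\le2\beta\sqrt a u-\log(1+y).$$

We may assume that the right side is positive. Then $y<2$, so $\log(1+y)\ge y/3$. Positivity now forces $u<6\sqrt a/\mu$, and hence $y\le72\beta a$. Therefore $\log(1+y)\ge y/(1+72\beta a)$. Maximizing the resulting quadratic in $u$ gives the bound $\beta a(1+72\beta a)/\mu$.

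Now let $2\beta\sqrt a u>1$. The density of $Z$ is at most 2, and $\psi\le-Zu^2/2$ when $Z\ge4\sqrt a/u$. Thus

$$\mathbb Ee^{\beta\psi}\le\frac{8\sqrt a}{u}e^{\beta T}+\frac4{\beta u^2}\le32\beta a\,e^{\beta T}.\qquad ■$$

*Lemma 2:* For any $B$-bit scheme, any subchannel, and any fixed $t>0$ and $\lambda\ge0$, with probability at least $1-\delta$,

$$\frac{\Psi_\lambda}N\le L_\lambda+C,\qquad L_\lambda=\log^+\frac{k}{1+N\varepsilon+N\lambda}.$$

*Proof:* See Appendix A. ■

*Proof of Theorem 1(a):* Take $t=L+C_1\ell$ with $C_1\ge1$, and $\lambda=\kappa M/(2P_rN^2t^2)$. Suppose that $G\ge t$. Summing (2) over the relays gives

$$\sum_m\|\mathbf v_m\|^2\le\frac{N^3t^2P_r}{\kappa}=\frac{MN}{2\lambda}.$$

So at least $M/2$ subchannels have $\lambda\|\mathbf v_m\|^2\le N$. By (4), each of them has $\Psi_\lambda\ge N(t-1)$.

If $M\le N$, then $L_\lambda\le L+\log2$. If $M>N$, we use $1+N\varepsilon+N\lambda\ge r/(Ct^2)$ and $L\le\log N\le e^\ell$ to get

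$$L_\lambda\le L+2\log t+C\le L+2\ell+2\log(1+C_1)+C.$$

In both cases, for large enough $C_1$, Lemma 2 gives $\mathbb P\{\Psi_\lambda\ge N(t-1)\}\le\delta/2$ on each subchannel. Markov's inequality, applied to the number of such subchannels, gives $\mathbb P\{G\ge t\}\le\delta$. ■

### C. Reciprocal Quantization

Let $K$ be a large constant, chosen in Appendix B. Set $p=\log(16M/\delta)$, $D=Kp^4$, and

$$r_0=D^2r,\quad k_0=\frac k{D^2},\quad \tau_0=\frac{r_0}N,\quad\tau_1=\frac{k_0}N,\quad\Delta=\frac1{D\sqrt{\tau_1}}.$$

The following procedure is run separately on each subchannel. The beamweights are in closed form.

**Algorithm 1** Reciprocal quantization and beamforming

1. The victim forms $S=\{i:\tau_0\le Z_i\le\tau_1\}$ and sets $y_i=0$ for $i\notin S$.
2. For $i\in S$, it rounds the real and imaginary parts of $1/z_i$ to adjacent multiples of $\Delta$. The roundings are random and independent, and the result $y_i$ satisfies $\mathbb E[y_i\mid z_i]=1/z_i$.
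3. It sends $\mathbf y/\Delta$, viewed as a vector in $\mathbb Z^{2N}$, if the absolute values of its entries sum to at most $k/10$. Otherwise it sends the zero vector.
4. The relays use $w_i=c\,h_i^*y_ib_i$, where
$$b_i=(g_iy_i)^*-\nu,\qquad\nu=\frac{\sum_{i\in S}|h_i|^2(g_iy_i)^*}{\sum_{i\in S}|h_i|^2},$$
and $c>0$ makes (3) an equality. Here $S$ is read off as the support of $\mathbf y$. If $\nu$ or $c$ is undefined, the relays are silent.

The term $\nu$ cancels the forwarded signal at the victim when the reported channels are exact. Quantizing $1/z_i$ uniformly gives the finest relative precision to the deepest fades, which carry the largest weights.

The loss of order $\ell$ in Theorem 1(b) cannot be removed in general. Take $M=N$, $B=\infty$, $\varepsilon=0$, and $x_0=(\log M)/(2N)$. A subchannel has $\min_iX_i\ge x_0$ with probability $M^{-1/2}$, so w.h.p. some subchannel does. On the first such subchannel, the $X_i-x_0$ are i.i.d. unit exponentials. The right side of (5) then has mean at most $\log(1/x_0)+1$ and variance at most $4/(Nx_0)$. Hence $G\le L-\log\log M+C$ w.h.p.

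### D. The Limiting Distribution

When feedback is the only impairment, the constant term can also be found.

*Theorem 2:* Fix $M$, let $\varepsilon=0$, and let $N\to\infty$ with $B/\log N\to\infty$ and $B/N\to0$. Put $n=B/\log_2(N/B)$, $Y_{m,i}=|f_{m,i}|^2/|\tilde g_{m,i}|^2$, and

$$G^\star=1+\min_m\frac1N\sum_iY_{m,i}\,\mathbb 1\{Y_{m,i}>N/n\}.$$

Every sequence of $B$-bit schemes has $G\le G^\star+o_P(1)$. Some sequence, in which the victims use the in-cell channels, has $G=G^\star+o_P(1)$. Moreover,

$$G^\star-\log n\ \longrightarrow\ 2-\gamma_{\rm E}+\min_m\Lambda_m \tag{7}$$

in distribution. Here $\gamma_{\rm E}$ is Euler's constant, and the $\Lambda_m$ are independent Landau variables, with $\mathbb Ee^{-s\Lambda_m}=s^s$ for $\operatorname{Re}s\ge0$, $s\ne0$.

*Proof:* See Appendix C. ■

An asymptotically optimal code therefore spends almost all its bits on naming the roughly $n$ best relays. Those relays contribute their full terms in (5), and all the others together contribute one unit.

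### E. Three Cases of the Parameters

Let $B=N^{\mu_1}$, $\varepsilon=N^{-\mu_2}/2$, and $M=\lceil N^{\mu_3}\rceil$, with fixed nonnegative exponents. By Theorem 1, the best gain is $(\omega+o_P(1))\log N$, where

$$\omega=\big(\min\{1,\mu_1\}+\min\{1,\mu_2,2-\mu_3\}-1\big)^+.$$

*1) Case 1, $\omega=1$:* The least interference is asymptotic to $\kappa/(N\log N)$. For $M\le N$, Theorem 1 gives the same value for the perfect-CSI optimum of [1]. With exact estimates, it is already attained by $B=N/\log N$, a vanishing number of bits per relay.

*2) Case 2, $0<\omega<1$:* The least interference is larger by the factor $1/\omega$. In $\omega$, the loss due to feedback adds to the larger of the losses due to estimation error and subchannel load.

*3) Case 3, $\omega=0$:* No fixed fraction of the logarithmic gain remains. If $M$ is fixed and $k\le r$, every scheme has $G=O_P(1)$, which is the order attained without feedback.

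For example, fix $M$. The settings $(B,\varepsilon)=(\sqrt N,0)$ and $(\infty,N^{-1/2})$ each give $L\sim\frac12\log N$. The setting $(\sqrt N,N^{-1/2})$ gives $L=0$.

## IV. Comparison with Equiprobable Quantization

The limited-feedback experiment of [1] quantizes each real and imaginary part into equiprobable intervals. The following bound holds however the beamformer uses those bits.

*Proposition 1:* Let $\varepsilon=0$, and let $M$ be arbitrary. Suppose that each real and imaginary part of $\tilde g_{m,i}$ is quantized into $2^b$ equiprobable intervals, for an integer $b\ge1$, so that $B=2bN$. For every beamforming rule, with probability at least $1-\delta$,

$$G\le\frac BN\log2+C.$$

*Proof:* Consider one subchannel and put $Q=4^b$. Call relay $i$ *central* if both parts of $\tilde g_i$ lie in intervals adjacent to zero. This has probability $4/Q$.

Each part has density at most $1/\sqrt\pi$, so a noncentral relay has $X_i\ge1/Q$. With probability at least $1-\delta$, all $X_i\ge\delta/N$. The noncentral terms of $\Psi_0$ then total at most

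$$\sum_i\frac{a_i}{X_i}\mathbb 1\{X_i\ge\max(1/Q,\delta/N)\}.$$

This sum has mean at most $N(\log Q+1)$ and variance at most $4N^2/\delta$.

Condition on the messages, the in-cell channels, and the randomization. Then $v_i$ is fixed and $X_i$ has density at most $Q$. Term $i$ of $\Psi_0$ is at most $2\sqrt{a_i}v_i$, and it is positive only if $X_i<2\sqrt{a_i}/v_i$. Its positive part therefore has conditional mean at most $4Qa_i$. The positive parts of the central terms thus have total expectation at most $16N$.

By the Chebyshev and Markov inequalities, $\Psi_0\le N(\log Q+C)$ with probability at least $1-3\delta$. Apply (4) with $t=\log Q+C+1$, and replace $\delta$ by $\delta/3$. ■

Fix $M$ and $0<\omega<1$. To reach the gain $(\omega+o(1))\log N$, this quantizer needs at least $(\omega-o(1))N\log_2N$ bits. Algorithm 1 needs only $N^\omega$.

With fixed $b$, or with fixed $\alpha>0$, the gain stays bounded in probability, while the perfect-CSI gain grows as $\log N$. This agrees qualitatively with the widening gaps observed in [1]. Our constants are not optimized, and we make no numerical claim for the small arrays simulated there.

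## V. Conclusion

For min-max interference relay beamforming in i.i.d. Rayleigh fading, we have determined the best gain over all feedback codes to within $O(\log\log16M)$. In the setting of Theorem 2, we have determined it to within $o_P(1)$.

The results concern one victim per subchannel, as in [1], and this assumption matters. With $J\ge2$ independently faded victims per subchannel, averaging their interference gives (5) with $X_i$ replaced by a mean of $J$ unit exponentials. The bound then tends to $J/(J-1)$, so the logarithmic gain is absent.

## Appendix A: Proof of Lemma 2

Each step excludes events of probability at most a fixed multiple of $\delta$. Rescaling $\delta$ at the end gives the lemma.

*Step 1: Estimation error.* Since $\mathbb P\{a_i/X_i>y\}\le1/y$, we have $\max_ia_i/X_i\le N/\delta$ with probability at least $1-\delta$. On this event, every term of $\Psi_\lambda$ with $\sqrt{a_i}v_i>2N/\delta$ is negative. We may therefore replace all such $v_i$ by zero. The new vector is still a function of the messages, the in-cell channels, and the randomization.

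Put $s=\delta/(4N)$, so that $2s\sqrt{a_i}v_i\le1$. Define

$$q_i=s\varepsilon v_i^2,\qquad u_i=\frac{v_i}{\sqrt{1+q_i}},\qquad\eta=\lambda+\frac\varepsilon2.$$

The $\zeta_i$ are independent of $(\mathbf a,\mathbf z,\mathbf v)$. A Gaussian integral gives

$$\log\mathbb E_{\zeta_i}e^{s[2\sqrt{a_i}v_i-(X_i+\lambda)v_i^2]}=2s\sqrt{a_i}v_i-sZ_iu_i^2-s\lambda v_i^2-\log(1+q_i).$$

We have

$$2s\sqrt{a_i}(v_i-u_i)\le1-(1+q_i)^{-1/2}\le\tfrac12\log(1+q_i),$$

and $\log(1+q_i)\ge q_i/(1+q_i)=s\varepsilon u_i^2$. So the logarithm of the expectation is at most $s[2\sqrt{a_i}u_i-(Z_i+\eta)u_i^2]$. By Markov's inequality, with probability at least $1-\delta$,

$$\Psi_\lambda\le\sum_i\big[2\sqrt{a_i}u_i-(Z_i+\eta)u_i^2\big]+\frac{4N}\delta\log\frac1\delta. \tag{8}$$

*Step 2: The codebook.* Let $T=N/(2k)$ and $Y_i=a_i/(Z_i+\eta)$. Term $i$ of the sum in (8) is at most $Y_i$. It is therefore at most

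$$\min\{T,2\sqrt{a_i}u_i-Z_iu_i^2\}+(Y_i-T)^+. \tag{9}$$

If $B\ge N$, the first terms in (9) sum to at most $NT=N/2$.

If $B<N$, condition on the in-cell channels, the randomization, and the other victims' estimates. Then $\mathbf u$ ranges over at most $2^B$ fixed vectors. Apply Lemma 1 with $\beta=B/N$ and $x=\log(1/\delta)$. Here $\beta e^{\beta T}=\sqrt{e\beta}$, so $\log^+y\le y^2$ gives $R(a)\le C(a+a^2)$. Using $B\ge1$ and Markov's inequality for $\sum_iR(a_i)$, the first terms in (9) sum to at most $CN$ with probability at least $1-2\delta$.

*Step 3: The terms above the cap.* With probability at least $1-2\delta$, all $Z_i\ge\delta/N$. Then $(Y_i-T)^+\le\xi_i$, where $\xi_i=Y_i\mathbb 1\{Y_i>T,\ Z_i\ge\delta/N\}$. The density of $Z_i$ is at most $1+2\varepsilon$, so

$$\mathbb E\xi_i\le(1+2\varepsilon)\,\mathbb E\Big[a_i\log^+\frac{2ka_i}{N\eta+\delta}\Big]\le(1+2\varepsilon)(L_\lambda+C).$$

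Since $k\le N$, we have $\varepsilon L_\lambda\le\varepsilon\log(1/\varepsilon)\le1$ for $\varepsilon>0$. Hence $\mathbb E\xi_i\le L_\lambda+C$. Also $\mathbb E\xi_i^2\le8N/\delta$. Chebyshev's inequality gives $\sum_i\xi_i\le N(L_\lambda+C)$ with probability at least $1-\delta$. Combining the three steps proves the lemma. ■

## Appendix B: Proof of Theorem 1(b)

Put $L_0=\log(k_0/r_0)=\log(k/r)-4\log D$. For fixed $K$ and $\delta$, we have $\log D=O(\ell)$. If $L_0<K$, the claim follows from $G\ge0$. We therefore assume $L_0\ge K$ and show that $G\ge L_0-C$.

In this appendix, the constants $C$ do not depend on $K$, and $K$ is taken large relative to them. Since $k_0\ge D^2e^{L_0}$,

$$D^2L_0/k_0\le Ke^{-K}. \tag{10}$$

*Step 1: The number of messages.* With $s=\lfloor k/10\rfloor$, the number of messages is at most

$$2^s\binom{2N+s}{s}\le(6eN/s)^s\le(60eN/k)^{k/10}.$$

Put $x=\log(eN/\bar B)\ge1$. Then $\log(60eN/k)=\log60+x+\log x\le5.1x$. The count is therefore at most $e^{0.51\bar B}\le2^B$.

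*Step 2: Pointwise bounds.* For $i\in S$, rounding gives $|z_iy_i-1|\le\sqrt{2Z_i/\tau_1}/D\le1/2$. Hence

$$\tfrac12Z_i^{-1/2}\le|y_i|\le2Z_i^{-1/2}.$$

For $i\in S$, write $\tilde g_iy_i=1+\epsilon_i$. Unbiased rounding gives $\mathbb E[\epsilon_i\mid z_i,h_i,g_i]=0$. Let $H_i=1+|h_i|+|g_i|+|\zeta_i|$. Since $\varepsilon\le\tau_0/D^2$,

$$|\epsilon_i|\le2H_i\varphi(Z_i),\qquad\varphi(x)=\frac{\sqrt{x/\tau_1}+\sqrt{\tau_0/x}}D.$$

On $[\tau_0,\tau_1]$ we have $\varphi\le2/D$, $\int\varphi(x)x^{-1}dx\le4/D$, and $\int\varphi(x)^2x^{-1}dx\le4/D^2$. The density of $Z_i$ at $x$ lies between $1-2x$ and 2, and $\tau_1\le D^{-2}$.

*Step 3: Concentration.* We use Rosenthal's inequality in the following form, which follows from [15] by symmetrization. For independent complex $\xi_i$ and $p\ge2$,

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_p\le Cp\max\Big\{\Big(\sum_i\mathbb E|\xi_i|^2\Big)^{1/2},\Big(\sum_i\mathbb E|\xi_i|^p\Big)^{1/p}\Big\}, \tag{11}$$

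with an absolute constant $C$.

The variable $H_i$ is independent of $Z_i$, and $\|H_i^6\|_q\le Cq^3$ for $q\ge1$. Suppose that the $\xi_i$ are i.i.d. and $|\xi_i|\le CH_i^6\chi(Z_i)\mathbb 1\{i\in S\}$. By (11) and Markov's inequality, with probability at least $1-e^{-p}$,

$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le CD\Big[\Big(N\int_{\tau_0}^{\tau_1}\chi^2\Big)^{1/2}+\sup_{[\tau_0,\tau_1]}\chi\Big]. \tag{12}$$

The bracket has the following bounds.

| $\chi(x)$ | $1$ | $x^{-1/2}$ | $x^{-1}$ | $x^{-2}$ | $\varphi(x)x^{-1/2}$ |
|---|---|---|---|---|---|
| Bound | $2\sqrt{k_0}$ | $2\sqrt{NL_0}$ | $2N/D$ | $2N^2/D$ | $4\sqrt N/D$ |

With probability at least $1-8Me^{-p}=1-\delta/2$, the following hold on all subchannels. All sums are over $S$.

$$k_0/5\le\textstyle\sum|h_i|^2\le3k_0, \tag{13}$$

$$\big|\textstyle\sum|h_i|^2g_iy_i\big|\le CD\sqrt{NL_0}, \tag{14}$$

$$\textstyle\sum|y_i|\le C\sqrt{Nk_0}, \tag{15}$$

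$$\textstyle\sum|h_ig_iy_i|^2\ge N(L_0-C), \tag{16}$$

$$\textstyle\sum|h_iy_i|^2(1+|g_i|)^2(2|\epsilon_i|+|\epsilon_i|^2)\le CN, \tag{17}$$

$$\big|\textstyle\sum|h_i|^2(g_iy_i)^*\epsilon_i\big|\le C\sqrt N, \tag{18}$$

$$\big|\textstyle\sum|h_i|^2\epsilon_i\big|\le C\sqrt{k_0}, \tag{19}$$

$$\textstyle\sum|g_ih_i|^2(1+|g_i|)^2|y_i|^4\le CN^2. \tag{20}$$

To see this, apply (12) with $\chi$ equal to $1$, $x^{-1/2}$, $x^{-1/2}$, $x^{-1}$, $x^{-1}$, $\varphi(x)x^{-1/2}$, $1/D$, and $x^{-2}$, respectively. The means are as follows.

- The sums in (14), (18), and (19) have mean zero.
- The mean in (13) lies in $[k_0/4,2k_0]$, and that in (15) is at most $C\sqrt{Nk_0}$. Their deviations are absorbed using (10).
- The mean in (16) is at least $N(L_0-2)$, because $\mathbb E[|y_i|^2\mid z_i]\ge1/Z_i$ on $S$.
- The mean in (17) is at most $CN\int\varphi(x)x^{-1}dx\le CN$, and that in (20) is at most $CN/\tau_0\le CN^2$.

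*Step 4: The gain.* By (15), the absolute values of the entries of $\mathbf y/\Delta$ sum to at most $CDk_0=Ck/D\le k/10$. So $\mathbf y$ is delivered.

By (10), (13), and (14), $|\nu|^2\le N/(4k_0)$. Hence $|\nu|\le|y_i|$ and $|b_i|\le(1+|g_i|)|y_i|$ on $S$. Define

$$A=\frac1N\sum_S|h_ib_i|^2,\qquad V=\frac1{N^2}\sum_S|g_ih_iy_ib_i|^2.$$

We have $NA=\sum_S|h_ig_iy_i|^2-|\nu|^2\sum_S|h_i|^2$, so $A\ge L_0-C$ by (13) and (16). Also $V\le C$ by (20).

Because $\sum_S|h_i|^2b_i=0$, we have $\sum_if_iw_i=cNA$. Equality in (3) therefore holds for

$$c^2=\frac{\gamma\sigma_d^2}{N^2(P_0A^2-\gamma\sigma_r^2V)}.$$

For large $K$, this is positive and at most $C/N^2$. The same cancellation and (17)–(19) give

$$\frac{\mathcal I}{c^2}=P_0\Big|\sum_S|h_i|^2b_i\epsilon_i\Big|^2+\sigma_r^2\sum_S|h_ib_i|^2|1+\epsilon_i|^2\le\sigma_r^2N(A+C).$$

Consequently, on every subchannel,

$$\frac\kappa{N\mathcal I}\ge\frac{A^2-C}{A+C}\ge L_0-C.$$

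*Step 5: Per-relay power.* On the event above, the power of relay $i$ is at most $C\sum_m\xi_{m,i}$, where

$$\xi_{m,i}=H_{m,i}^6(NZ_{m,i})^{-2}\,\mathbb 1\{Z_{m,i}\ge\tau_0\}.$$

These variables are independent, and $\mathbb E\xi_{m,i}^q\le(Cq^3)^qr_0^{1-2q}/N$ for $q\ge1$. Put $x=M/(Nr_0)\le D^{-2}$. The sum over $m$ has mean at most $Cx$. By (11), its $p$th absolute central moment is at most

$$(Cp)^p\big[x^{p/2}r_0^{-p}+p^{3p}x\,r_0^{2-2p}\big]\le x\Big(\frac{Cp^4}{r_0}\Big)^p\le\frac MN\Big(\frac CD\Big)^p.$$

Apply Markov's inequality and a union bound over the $N$ relays. Except with probability $Me^{-p}=\delta/16$, every relay uses power at most $C/D$. This is at most $P_r$ for large $K$. The total failure probability is less than $\delta$. ■

## Appendix C: Proof of Theorem 2

Put $T=N/n$. The assumptions give $n\to\infty$, $T\to\infty$, and $n=o(B)$. On one subchannel, let $S=\{i:Y_i>T\}$ and $\Sigma=\sum_SY_i$. We have

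$$\mathbb P\{Y_i>y\}=\mathbb E[1-e^{-a_i/y}]\le1/y,$$

and $Y_i$ has density $y^{-2}+O(y^{-3})$ for large $y$. In particular, $|S|=n(1+o_P(1))$.

*Step 1: The limit law.* For fixed $s\ne0$ with $\operatorname{Re}s\ge0$,

$$\begin{aligned}N\,\mathbb E\big[(1-e^{-sY_i/N})\mathbb 1\{Y_i>T\}\big]&=\int_{1/n}^\infty\frac{1-e^{-su}}{u^2}\,du+O(1/T)\\&=s(1-\gamma_{\rm E}+\log n-\log s)+o(1).\end{aligned}$$

The second line follows from integration by parts and the expansion of the exponential integral at zero. Since $(\log n)^2/N\to0$, independence gives

$$\mathbb Ee^{-s(\Sigma/N-\log n)}\to s^se^{-(1-\gamma_{\rm E})s}.$$

Lévy's continuity theorem and the independence of the subchannels prove (7).

*Step 2: Converse.* Fix $\rho\in(0,1/2)$ and a deterministic $t=t_N>0$. Condition as in Step 2 of Appendix A. Apply Lemma 1 to $\mathbf v$, with

$$Z_i=X_i,\qquad x=\sqrt B,\qquad\beta=(1-\rho)\frac{B\log2}N.$$

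Then $\beta T=(1-\rho)\log(N/B)$, so $\beta e^{\beta T}\le(B/N)^\rho$. Using $\log^+y\le y^{2/\rho}$, we get $\mathbb E[R(a_i)-a_i]\to0$. Since $R(a_i)\ge a_i$, it follows that $\sum_iR(a_i)=N+o_P(N)$. Also

$$\sum_i(Y_i-T)^+=\Sigma-T|S|=\Sigma-N+o_P(N).$$

By (6) and the decomposition (9) with $\eta=0$,

$$\Psi_0\le\Sigma+\frac N{1-\rho}+o_P(N).$$

Thus, by (4), w.h.p. $G\ge t$ implies $t\le G^\star+2\rho$.

This holds simultaneously for the finitely many values $t\in\log n+\rho\mathbb Z$ within any fixed distance of $\log n$. Since $G^\star-\log n$ is tight, $G\le G^\star+3\rho$ w.h.p. As $\rho$ is arbitrary, the converse follows.

*Step 3: The code.* Fix $\rho\in(0,1/2)$ and let $U=\{i:Y_i>(1+\rho)T\}$. Then $|U|=(1+o_P(1))n/(1+\rho)$. The victim sends three items.

1. It sends the set $U$. This takes at most $O(\log N)+|U|\log_2(eN/|U|)=(1+o_P(1))B/(1+\rho)$ bits.
2. For each $i\in U$, it sends $\hat Y_i=\rho T\lfloor Y_i/(\rho T)\rfloor$ and a fourth root of unity $\phi_i$ with $|\arg(\phi_i\tilde g_ih_i)|\le\pi/4$. The positive integers $j$ have a prefix code with lengths at most $1+2\log_2j$. By the tail bound on $Y_i$, this item takes $O_P(n)=o_P(B)$ bits.
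3. It sends one scalar $\hat\nu$, defined below, in $O(\log N)=o(B)$ bits.

The message fits in $B$ bits w.h.p. Otherwise the victim sends a default message.

For $i\in U$, put $d_i=\hat Y_i/f_i$ and $d_i'=\phi_i\hat Y_i^{1/2}/|f_i|$. For $i\notin U$, put $d_i=f_i^*$ and $d_i'=0$. Note that $X_i|d_i'|^2\in[1/2,1]$ on $U$. Define

$$J=\sum_i\tilde g_ih_id_i,\qquad J'=\sum_i\tilde g_ih_id_i'.$$

Let $H_i=1+|h_i|+|g_i|$. For every fixed $q$,

$$\sum_i\frac{H_i^q}{X_i^2}=O_P(N^2),\qquad\sum_U\frac{H_i^q}{X_i}=O_P(N\sqrt n). \tag{21}$$

The first bound follows by restricting to $\min_iX_i\ge\delta/N$ and taking expectations. The second follows from the first by the Cauchy–Schwarz inequality.

The vector $\mathbf d$ does not depend on the phases of the $\tilde g_i$. Averaging over these phases and using (21) gives $|J|^2=O_P(N\sqrt n)$.

Next, $\operatorname{Re}J'\ge\frac12\sum_U|h_i|$. The sum $\sum_U|h_i|$ has mean asymptotic to $n\,\mathbb E|h_1|^3/(1+\rho)\ge2n/3$ and variance $O(n)$. So $|J'|\ge n/4$ w.h.p., and $|J/J'|^2=O_P(Nn^{-3/2})$.

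Let $\hat\nu$ approximate $J/J'$ to within $1/N$. W.h.p. this takes $O(\log N)$ bits. The relays use $\mathbf w=c\,\mathbf x$, where $\mathbf x=\mathbf d-\hat\nu\mathbf d'$. Since $|J'|\le\sum_i|h_i|=O_P(N)$,

$$\sum_i\tilde g_ih_ix_i=O_P(1). \tag{22}$$

*Step 4: Its performance.* Let $\Phi=\sum_i[2\operatorname{Re}(f_ix_i)-X_i|x_i|^2]$. For $i\in U$, the term equals

$$Y_i-X_i|x_i-Y_i/f_i|^2\ge Y_i-2\rho^2T-2|\hat\nu|^2.$$

Here $|\hat\nu|^2|U|=o_P(N)$. The terms outside $U$ sum to $\sum_{i\notin U}a_i(2-X_i)=N+o_P(N)$. Finally,

$$\sum_{S\setminus U}Y_i\le(1+\rho)T\,|S\setminus U|=\rho N+o_P(N).$$

Therefore

$$\Phi\ge\Sigma+(1-2\rho)N-o_P(N). \tag{23}$$

Let $F=|\sum_if_ix_i|\ge\Phi/2$. By (23) and Step 1, $F/N\to\infty$ in probability. By (21), $\sum_iH_i^2|x_i|^2=O_P(N^2)$. Hence

$$F_1=\Big(F^2-\frac{\gamma\sigma_r^2}{P_0}\sum_i|g_ix_i|^2\Big)^{1/2}$$

is well defined w.h.p., and $F_1=F-o_P(N)$.

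Choose $c^2=\gamma\sigma_d^2/(P_0F_1^2)=o_P(N^{-2})$. Then (3) is an equality and the total relay power is $o_P(1)$. Since $M$ is fixed, (2) holds w.h.p.

By (22), $W=\mathcal I/(c^2\sigma_r^2)$ equals $\sum_iX_i|x_i|^2+O_P(1)$. Thus

$$\frac\kappa{\mathcal I}=\frac{F_1^2}W\ge2F_1-W\ge\Phi-o_P(N).$$

With (23) on all subchannels, this gives $G\ge G^\star-2\rho-o_P(1)$. Letting $\rho\to0$ sufficiently slowly completes the proof. ■

## References

[1] A. Ramezani-Kebrya, M. Dong, B. Liang, G. Boudreau, and R. Casselman, "Optimal cooperative relay beamforming for interference minimization," in *Proc. IEEE ICC*, 2015.

[2] A. Ramezani-Kebrya, B. Liang, M. Dong, G. Boudreau, and R. Casselman, "Interference minimization in cooperative relay beamforming with multiple communicating pairs," *IEEE Trans. Wireless Commun.*, vol. 16, 2017.

[3] H. Bölcskei, R. U. Nabar, Ö. Oyman, and A. J. Paulraj, "Capacity scaling laws in MIMO relay networks," *IEEE Trans. Wireless Commun.*, vol. 5, 2006.

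[4] A. Ghasemi and E. S. Sousa, "Fundamental limits of spectrum-sharing in fading environments," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

[5] Y. Li and A. Nosratinia, "Spectrum sharing with distributed relay selection and clustering," arXiv:1206.5782, 2012.

[6] N. Jamal, H. Ebrahimzadeh Saffar, and P. Mitran, "Asymptotic scheduling gains in point-to-multipoint cognitive networks," arXiv:1001.3365, 2010.

[7] E. Nekouei, H. Inaltekin, and S. Dey, "Multiuser diversity for the cognitive uplink with generalized fading and reduced primary's cooperation," arXiv:1209.1424, 2012.

[8] K. Huang and R. Zhang, "Cooperative feedback for multi-antenna cognitive radio networks," arXiv:0911.2952, 2009.

[9] E. Koyuncu and H. Jafarkhani, "Distributed beamforming in wireless multiuser relay-interference networks with quantized feedback," arXiv:1007.5514, 2010.

[10] W. Santipach and M. L. Honig, "Capacity of a multiple-antenna fading channel with a quantized precoding matrix," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

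[11] K. K. Mukkavilli, A. Sabharwal, E. Erkip, and B. Aazhang, "On beamforming with finite rate feedback in multiple-antenna systems," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NeurIPS*, 2017.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[15] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Ann. Probab.*, vol. 13, pp. 234–253, 1985.
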